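# When Common Noise Guarantees an Equilibrium in Homogeneous LQG Risk-Sensitive Mean Field Games: A Sharp Condition and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when linear-quadratic-Gaussian (LQG) mean field games with common noise and exponential cost are solvable without any monotonicity or smallness condition. Consider one type of agent, with convex quadratic costs and a sub-Gaussian initial state. Fix a nonzero control matrix, the noise loadings and a nonzero risk parameter. An equilibrium exists for all horizons and all remaining data if and only if the agents are risk-seeking and the common noise acts in every controlled direction. It is then unique. An example shows that existence can fail with two types.

For risk-averse agents, even Lasry–Lions monotonicity is insufficient. For every positive risk aversion and every anisotropic common noise in dimension at least two, we construct a monotone game with no equilibrium, linear or not.

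Finally, for risk-seeking agents and nondegenerate common noise, we bound the feedback gain and show that the order of the bound is sharp. The extremal example is a scalar interbank model in which the variance of the market state diverges as the common noise vanishes.

**Keywords:** mean field games, common noise, risk-seeking agents, Riccati equations, nonexistence of equilibrium, systemic risk.

## 1. Introduction

### 1.1. Literature Review

Mean field games (MFGs) describe equilibria of large populations of small agents (Huang et al., 2006; Lasry and Lions, 2007). LQG models are tractable, but their coupling is unbounded, and an equilibrium need not exist. Scalar risk-neutral counterexamples appear in Carmona et al. (2013) and Lacker (2015). Huang and Zhou (2020) show that asymptotic solvability is equivalent to the solvability of a nonsymmetric Riccati equation, which can blow up.

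Common noise can improve matters. Foguen Tchuendom (2018) shows that it restores uniqueness in linear-quadratic games whose coupling is a bounded function of the mean, and Delarue and Foguen Tchuendom (2020) study the vanishing-noise limit. With linear coupling and risk-neutral agents, however, additive common noise does not enter the Riccati equation. The arbitrary-horizon results of Liu and Firoozi (2026), for instance, assume monotonicity.

Exponential-quadratic control goes back to Jacobson (1973), and risk-sensitive MFGs to Tembine et al. (2014). Without common noise, Djehiche and Tembine (2014) solve LQG games for small horizon and risk parameter, and Chen and Huang (2026) use contraction or monotonicity conditions. Liu et al. (2023) treat major and minor agents. Delarue and Lavigne (2026) study a robust game in which the mean field is computed under the distorted measure.

Our starting point is Ren and Firoozi (2024), who combine risk aversion with common noise. They express an equilibrium through coupled Riccati equations, but give no general condition for these equations to be solvable. Their method needs a convex cost functional, and they leave risk-seeking agents as an open direction.

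### 1.2. Problem Description

We ask how far their equilibrium theorem holds with no solvability hypothesis. The contributions, under Assumptions 1 and 2 below, are as follows.

- **The exact limit.** For one type of agent and a nonzero control matrix, an equilibrium exists for all remaining data exactly when the agents are risk-seeking and the common noise covers the controlled directions (Theorem 3). This does not extend to two types (Proposition 5).
- **Monotone games without equilibrium.** For risk-averse agents in dimension at least two, any anisotropic common noise leaves some monotone terminal-cost game with no equilibrium (Theorem 7). Under the usual bound on risk aversion, and for bounded initial states, such games are always solvable in dimension one or without common noise (Proposition 6).
- **A sharp lower bound.** Suppose that the degree of risk seeking times the common-noise covariance is at least $\kappa I$. Then the feedback gain is $O(1/\kappa)$ as $\kappa\to0$ (Proposition 4). A scalar example attains this order, and amplifies the mean field by a factor of order $\kappa^{-1}\log\kappa^{-1}$ (Theorem 8).

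The nonexistence statements cover all square-integrable adapted controls. Riccati blow-up alone would not give this, because the best response to a general random mean field need not be linear.

### 1.3. Paper Organization

Section 2 presents the model, and Section 3 proves the characterization. Section 4 constructs further games without equilibrium. Section 5 treats the interbank example, and Section 6 concludes.

## 2. Infinite-Population Model

We use the model of Ren and Firoozi (2024) with one type, except in Section 4.1. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. Positive constants $c,C$ may change from line to line.

### 2.1. Dynamics and Filtration

A representative agent has state $x_t\in\mathbb R^n$ with

$$dx_t=(Ax_t+F\bar x_t+Bu_t+b(t))\,dt+\sigma\,dw_t+\sigma_0\,dw^0_t,\qquad t\in[0,T].$$

Here $b$ is continuous, $W=(w,w^0)$ is a standard Brownian motion, and $w^0$ is the common noise.

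**Assumption 1.** The initial state $x_0$ is independent of $W$, and $\mathbb Ee^{c|x_0|^2}<\infty$ for some $c>0$.

Let $(\mathcal F_t)$ and $(\mathcal F^0_t)$ be the augmented filtrations of $(x_0,W)$ and of $w^0$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. A control is admissible if it is $(\mathcal F_t)$-progressive and $\mathbb E\int_0^T|u_t|^2dt<\infty$. A mean field $\bar x$ is a continuous $(\mathcal F^0_t)$-adapted process with $\mathbb E\sup_t|\bar x_t|^2<\infty$.

### 2.2. Cost Functional

With $d_t=x_t-H\bar x_t-\eta$, the cost incurred after time $t$ is

$$G_t=\tfrac12d_T^\top\hat Qd_T+\tfrac12\int_t^T\big(d_s^\top Qd_s+2d_s^\top Su_s+u_s^\top Ru_s\big)ds .$$

The agent minimizes $J(u;\bar x)=\theta^{-1}\log\mathbb Ee^{\theta G_0}$. The parameter $\theta\neq0$ is the $1/\gamma$ of Ren and Firoozi. Agents are risk-averse if $\theta>0$ and risk-seeking if $\theta<0$.

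**Assumption 2.** $\hat Q\ge0$, $R>0$ and $Q-SR^{-1}S^\top\ge0$.

**Definition 1.** A pair $(u,\bar x)$ is an *equilibrium* if $J(u;\bar x)$ is finite and minimal among admissible controls, and $\bar x_t=\mathbb E[x_t|\mathcal F^0_t]$ for all $t$.

Taking $R^{1/2}(u+R^{-1}S^\top d)$ as the control gives an equivalent game with $S=0$, $R=I$ and $Q\ge0$. The range of $B$ is unchanged. We assume this normalization from now on.

### 2.3. Mean Field Dynamics

At an equilibrium put $\bar u_t=\mathbb E[u_t|\mathcal F^0_t]$, which also equals $\mathbb E[u_t|\mathcal F^0_T]$. Let $X=(x,\bar x,1)\in\mathbb R^{2n+1}$. Let $\mathbf e_1,\mathbf e_2$ be the injections of $\mathbb R^n$ into the first two blocks, and let $\mathbf J$ be the matrix with $\mathbf JX=(\bar x,\bar x,1)$. Then

$$dX=(\mathbf AX+\mathbf e_1Bu+\mathbf e_2B\bar u)\,dt+\Sigma\,dW,\tag{1}$$

$$\mathbf A=\begin{bmatrix}A&F&b\\0&A+F&b\\0&0&0\end{bmatrix},\qquad \Sigma=\begin{bmatrix}\sigma&\sigma_0\\0&\sigma_0\\0&0\end{bmatrix}.$$

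A unilateral deviation changes $u$ but not $\bar u$. For suitable $\mathbf Q,\hat{\mathbf Q}\ge0$,

$$G_t=\tfrac12X_T^\top\hat{\mathbf Q}X_T+\tfrac12\int_t^T(X_s^\top\mathbf QX_s+|u_s|^2)\,ds .$$

## 3. Solutions to the Infinite-Population Model

### 3.1. Change of Measure

For a symmetric matrix $P$ write

$$Y=\mathbf e_1^\top P=[\Pi,\Lambda,\Upsilon],\qquad \Delta=\mathbf e_2^\top P\mathbf e_2,\qquad \tilde{\mathbf A}=\mathbf A-\mathbf e_2BB^\top Y\mathbf J .$$

Consider the Riccati equation

$$-\dot P=\tilde{\mathbf A}^\top P+P\tilde{\mathbf A}+\mathbf Q-Y^\top BB^\top Y+\theta P\Sigma\Sigma^\top P,\qquad P_T=\hat{\mathbf Q}.\tag{2}$$

This is the matrix form of the system in Ren and Firoozi (2024, Theorem 3), where the terms $\Delta\bar A+\bar A^\top\Delta$ are printed with the opposite sign. Along a solution, (2) has the form $-\dot P=\Phi^\top P+P\Phi+\mathbf Q$ with $\Phi$ continuous. Hence $P\ge0$ wherever it exists.

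Define

$$\psi_t=\tfrac12\int_t^T\operatorname{tr}(\Sigma^\top P_s\Sigma)\,ds,\qquad V_t=\tfrac12X_t^\top P_tX_t+\psi_t,\qquad \mu=\Sigma^\top PX,$$

$$v=u+B^\top YX,\qquad \bar v=\bar u+B^\top Y\mathbf JX,\qquad a=\tfrac12|v|^2+X^\top P\mathbf e_2B\bar v .$$

The process $\bar v$ depends only on the mean field. At an equilibrium, $\bar v_t=\mathbb E[v_t|\mathcal F^0_t]$.

We complete the square as in Duncan (2013) and Ren and Firoozi (2024). Itô's formula gives

$$dV+\tfrac12(X^\top\mathbf QX+|u|^2)\,dt=\big(a-\tfrac\theta2|\mu|^2\big)dt+\mu^\top dW .$$

Therefore

$$e^{\theta G_t}=e^{\theta V_t}\,e^{\theta\int_t^Ta_sds}\,\mathcal E_{t,T},\qquad \mathcal E_{t,s}=\exp\Big(\theta\int_t^s\mu^\top dW-\tfrac{\theta^2}2\int_t^s|\mu|^2dr\Big).\tag{3}$$

Suppose that $v=\bar v=0$ on $[t,T]$. Then $X$ is Gaussian there, conditionally on $\mathcal F_t$. Novikov's criterion on short subintervals (Karatzas and Shreve, 1991, Corollary 3.5.14) gives $\mathbb E_t\mathcal E_{t,T}=1$, so

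$$\mathbb E_te^{\theta G_t}=e^{\theta V_t}.\tag{4}$$

**Proposition 1.** *Suppose that (2) has a solution on $[0,T]$, and that $\theta<0$ or $x_0$ is bounded. Then the feedback $u=-B^\top YX$ yields an equilibrium.*

*Proof.* Define $\bar x$ by the second block of (1), with $\bar v=0$ and $\bar x_0=\mathbb Ex_0$. Under the feedback,

$$d(x-\bar x)=(A-BB^\top\Pi)(x-\bar x)\,dt+\sigma\,dw,$$

so $\bar x_t=\mathbb E[x_t|\mathcal F^0_t]$. By (4), $\mathbb Ee^{\theta G_0}=\mathbb Ee^{\theta V_0}<\infty$.

For any other control, $a=\frac12|v|^2\ge0$. If $\theta<0$, then (3) and the supermartingale property of $\mathcal E$ give $\mathbb Ee^{\theta G_0}\le\mathbb Ee^{\theta V_0}$. If $\theta>0$ and the cost is finite, then $\mathbb Ee^{\frac\theta2\int|u|^2}<\infty$, so $\sup_t|X_t|$ is sub-Gaussian. The same Novikov argument makes $\mathcal E$ a martingale, and $\mathbb Ee^{\theta G_0}\ge\mathbb Ee^{\theta V_0}$. In both cases the feedback minimizes $J$. ∎

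### 3.2. Linear Feedback Representation

The following tool turns Riccati blow-up into nonexistence. Its last step balances a Gronwall factor against Gaussian tails, a device familiar from backward equations with locally Lipschitz coefficients (Bahlali, 2001).

**Proposition 2.** *If (2) has a solution on $[t_0,T]\subseteq[0,T]$, then every equilibrium satisfies $u=-B^\top YX$ almost everywhere on $[t_0,T]$.*

*Proof.* It suffices to prove that $v=0$ on some interval ending at $T$, for an arbitrary terminal weight $\hat{\mathbf Q}\ge0$. Indeed, let $T'\ge t_0$ be minimal such that $v=0$ a.e. on $[T',T]$. Any deviation on $[0,T']$ can be continued by the feedback. By (4), the restriction of the equilibrium to $[0,T']$ is therefore an equilibrium for the terminal weight $P_{T'}\ge0$. The local statement then forces $T'=t_0$.

Let $t_1=T-\tau\ge t_0$ with $\tau$ small. Constants $C$ do not depend on $\tau$. Let $\hat{\mathbb P}$ have density proportional to $e^{\theta G_0}$. For a bounded control $\alpha$, let $G_t[\alpha]$ be the cost after $t$ of an agent who switches to $\alpha$ at time $t$. By (1),

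$$G_t[\alpha]\le C\Big(|X_t|^2+\|\alpha\|_\infty^2+\sup_{t\le s\le T}|W_s-W_t|^2+(T-t)\int_t^T|\bar u_s|^2ds\Big).\tag{5}$$

The pathwise derivative of $G_0$ in a direction $\alpha$ is $\int_0^T\chi_t^\top\alpha_t\,dt$, where $\chi=u+B^\top\xi$ and

$$\xi_t=e^{A^\top(T-t)}\mathbf e_1^\top\hat{\mathbf Q}X_T+\int_t^Te^{A^\top(s-t)}\mathbf e_1^\top\mathbf QX_s\,ds .$$

Since the weights are positive semidefinite, $|\xi_t|^2\le CG_t$.

Steps 1 and 2 establish two facts. First, for a.e. $t\in[t_1,T]$,

$$\hat{\mathbb E}_t\chi_t=0,\qquad\text{and hence}\qquad|u_t|^2\le C\,\hat{\mathbb E}_tG_t .\tag{6}$$

Second, put $\rho=|X|+|u|+|\bar u|\ge1$. There are events $\Omega_L\uparrow\Omega$ in $\mathcal F^0_{t_1}$, and $c>0$ independent of $L$, such that

$$\operatorname*{ess\,sup}_{t\in[t_1,T]}\mathbb E\big[1_{\Omega_L}e^{c\rho_t^2}\big]<\infty.\tag{7}$$

*Step 1: the case $\theta<0$.* For bounded $\alpha$, the cost of $u+\epsilon\alpha$ is a nonnegative quadratic in $\epsilon$ with bounded leading coefficient. Its derivative is thus at most $C$ times its square root in absolute value. So $\partial_\epsilon e^{\theta G_0}$ is bounded, and differentiating under the expectation gives (6) for a.e. $t\in[0,T]$.

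Switching to the zero control on an $\mathcal F_t$-event cannot help, so $\mathbb E_te^{\theta G_t}\ge\mathbb E_te^{\theta G_t[0]}$. Jensen's inequality, used twice, gives

$$e^{-\theta\hat{\mathbb E}_tG_t}\le\hat{\mathbb E}_te^{-\theta G_t}=(\mathbb E_te^{\theta G_t})^{-1}\le e^{-\theta\mathbb E_tG_t[0]}.$$

Let $M_t=\mathbb E[|X_t|^2|\mathcal F^0_t]$, and let $\Gamma_t$ be the continuous version of $\mathbb E[\int_t^T|u_s|^2ds\,|\mathcal F^0_t]$. By (5) and (6),

$$|u_t|^2\le C(|X_t|^2+\Gamma_t)\quad\text{for a.e. }t\in[0,T].\tag{8}$$

For $s\ge t$, equation (1) gives $\mathbb E[|X_s|^2+\Gamma_s|\mathcal F^0_t]\le C(M_t+\Gamma_t)$. Integrating (8) yields $\Gamma_t\le C\tau(M_t+\Gamma_t)$ on $[t_1,T]$. Hence $\Gamma_t\le M_t$ there if $\tau$ is small.

Set $\Omega_L=\{\sup_{s\le t_1}(|w^0_s|+|\bar x_s|+\sqrt{\Gamma_s})\le L\}$. On this event, (8) and Gronwall's lemma give $|X_{t_1}|\le C(1+L+|x_0|+\sup|w|)$. For $t\ge t_1$,

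$$|X_t|\le|X_{t_1}|+C\sup|W|+C\int_{t_1}^t\big(|X_s|+\sqrt{M_s}\big)ds .$$

Take $L^2$ norms conditionally on $\mathcal F^0_T$ and apply Gronwall's lemma. This gives $\sqrt{M_t}\le C(1+L+\sup|w^0|)$ on $\Omega_L$. A second application gives $\rho_t\le C(1+L+|x_0|+\sup|W|)$ on $\Omega_L$, with $C$ independent of $L$. This proves (7).

*Step 2: the case $\theta>0$.* Finite cost and Jensen's inequality give exponential moments for $\int_0^T|u|^2$ and $\int_0^T|\bar u|^2$. Thus $\sup_t|X_t|$ is sub-Gaussian. By (5), for small $\tau$ there is an integrable $\zeta\ge1$ with

$$e^{2\theta G_t[\alpha]}\le\zeta\,e^{C(|X_t|^2+\|\alpha\|_\infty^2)},\qquad t\in[t_1,T].\tag{9}$$

Fix such a $t$ and an event $\Omega'\in\mathcal F_t$ on which $X_t$ and $G_0-G_t$ are bounded. Let $u'$ equal $\alpha$ on $[t,T]\times\Omega'$ and $u$ elsewhere. By (9), $u'$ has finite cost.

Along $u+\epsilon(u'-u)$, the variable $e^{\theta G_0}$ is convex in $\epsilon$. Its difference quotients at $0$ decrease as $\epsilon\downarrow0$. They are bounded above by the integrable quotient at $\epsilon=1$, and they have nonnegative expectations. By monotone convergence,

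$$D^\alpha=1_{\Omega'}\int_t^T\chi_s^\top(\alpha_s-u_s)\,ds$$

is $\hat{\mathbb P}$-integrable, and $\hat{\mathbb E}D^\alpha\ge0$. Replacing $\alpha$ by its real multiples gives $\hat{\mathbb E}[1_{\Omega'}\int_t^T\chi^\top\alpha\,ds]=0$.

On $\Omega'$, convexity gives $D^0\le G_t[0]-G_t$, that is,

$$G_t\le(2G_t[0]-G_t)-2D^0 .$$

By (9), $1_{\Omega'}e^{\theta(2G_t[0]-G_t)}$ is $\hat{\mathbb P}$-integrable, and hence so is $1_{\Omega'}G_t$. This justifies Fubini's theorem, and (6) follows by taking $t=t_1$ and $\Omega'\uparrow\Omega$.

Since $\Omega'$ is arbitrary, $\hat{\mathbb E}_tD^0\ge0$. By Jensen's inequality,

$$\theta\,\hat{\mathbb E}_tG_t\le\log\hat{\mathbb E}_te^{\theta(2G_t[0]-G_t)}\le\log\mathbb E_te^{2\theta G_t[0]}\le C|X_t|^2+\log\mathbb E_t\zeta .$$

Together with (6), and Jensen's inequality for $\bar u$, this gives (7) with $\Omega_L=\Omega$.

*Step 3: conclusion for both signs.* Work under $\mathbb P(\cdot|\Omega_L)$ on $[t_2,T]$, where $t_2=T-\tau'\ge t_1$. The conditioning changes neither the law of the Brownian increments nor the conditional expectations there. Only constants written $C_L$ may depend on $L$ or $\tau'$.

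Choose $C$ so that $g=C\rho(|v|+|\bar v|)$ dominates $|\theta a|$ and $|v|+|\bar v|$. Note that $g+|\mu|^2\le C\rho^2$. By (7) and Jensen's inequality,

$$\mathbb E\exp\Big(\frac c{\tau'}\int_{t_2}^T\rho_s^2\,ds\Big)<\infty .$$

For $\tau'$ small, independently of $L$, Novikov's criterion therefore makes $\mathcal E_{t_2,\cdot}$ a martingale. The inequalities of Hölder and Doob then give

$$\Xi:=e^{\int_{t_2}^Tg_sds}\sup_{t_2\le t\le T}\mathcal E_{t,T}\in L^4 .$$

Let $\mathbb P^*$ have density $\mathcal E_{t_2,T}$, so that $dW^*=dW-\theta\mu\,dt$ defines a $\mathbb P^*$-Brownian motion. Put $\tilde U_t=e^{\int_t^Tg_sds}-1$ and $U_t=\mathbb E^*_t\tilde U_t$. Then $0\le U_t\le\mathbb E_t\Xi$, so $\sup_tU_t\in L^4$.

Since $\tilde{\mathbf A}\mathbf e_1=\mathbf e_1A$, equations (1) and (2) give

$$d(YX)=\big(-A^\top YX-\mathbf e_1^\top\mathbf QX+\Pi Bv+\Lambda B\bar v\big)dt+Y\Sigma\,dW^* .$$

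Consequently

$$\chi_t=v_t+B^\top\int_t^Te^{A^\top(s-t)}\big[(\Pi Bv+\Lambda B\bar v)\,ds+Y\Sigma\,dW^*\big].$$

By (3) and (6), $\mathbb E^*_t[e^{\theta\int_t^Ta_sds}\chi_t]=0$. Subtracting this from $\mathbb E^*_t\chi_t$ gives

$$|v_t|\le\mathbb E^*_t\big[(C+|\chi_t|)\tilde U_t\big].$$

By (7), and Fatou's lemma for $X_T$, the variables $\chi_t$ are uniformly sub-Gaussian, with an exponent independent of $L$ and $\tau'$. Split according to whether $|\chi_t|\le k$, and use $\Xi\in L^4$. For some $c_1>0$ and all $k\ge1$, we get

$$\mathbb E|\bar v_t|^2\le\mathbb E|v_t|^2\le Ck^2\,\mathbb EU_t^2+C_Le^{-c_1k^2}.\tag{10}$$

The process $(1+U_t)e^{\int_{t_2}^tg_sds}$ is a $\mathbb P^*$-martingale. By martingale representation,

$$dU=-g(1+U)\,dt+\beta^\top(dW-\theta\mu\,dt),\qquad U_T=0,$$

for some $\beta$. Apply Itô's formula to $U^2$, use $2\theta U\beta^\top\mu\le|\beta|^2+\theta^2|\mu|^2U^2$, and localize. This gives

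$$\mathbb EU_t^2\le\int_t^T\mathbb E\big[C\rho_s^2U_s^2+|v_s|^2+|\bar v_s|^2\big]ds .$$

Split according to whether $\rho_s\le k$ and insert (10). After decreasing $c_1$ if necessary,

$$\mathbb EU_t^2\le Ck^2\int_t^T\mathbb EU_s^2\,ds+C_Le^{-c_1k^2}.$$

Hence $\mathbb EU_{t_2}^2\le C_Le^{(C\tau'-c_1)k^2}$. Take $\tau'<c_1/C$ and let $k\to\infty$. Then $g=0$, so $v=0$ a.e. on $[t_2,T]\times\Omega_L$. Finally let $L\to\infty$. ∎

### 3.3. Nash Equilibrium

Our examples have $\mathbf Q=0$. In that case, let a prime denote differentiation in $s=T-t$. Substitution shows that $P=\mathbf C^\top N^{-1}\mathbf C$ solves the differential equation (2) as long as $N>0$ and

$$\mathbf C'=\mathbf C\tilde{\mathbf A},\qquad N'=\mathbf C\big(\mathbf e_1BB^\top\mathbf e_1^\top-\theta\Sigma\Sigma^\top\big)\mathbf C^\top.\tag{11}$$

**Theorem 3.** *Fix $B\ne0$, $\sigma$, $\sigma_0$ and $\theta\neq0$. The following are equivalent.*

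1. *An equilibrium exists for every horizon and every choice of the remaining data satisfying Assumptions 1 and 2.*
2. *$\theta<0$ and $\operatorname{range}B\subseteq\operatorname{range}\sigma_0$.*

*In that case (2) is solvable on $[0,T]$, and $u=-B^\top YX$ gives the only equilibrium.*

*Proof. Sufficiency.* As $\theta<0$, the first diagonal block of (2) gives $-\dot\Pi\le A^\top\Pi+\Pi A+Q$. So $\Pi$ is bounded on the interval of existence. Since $Y=(\mathbf e_1^\top P^{1/2})P^{1/2}$,

$$|Y|^2\le\operatorname{tr}\Pi\,\operatorname{tr}P\le C\operatorname{tr}P.\tag{12}$$

Taking traces in (2) gives

$$-\tfrac d{dt}\operatorname{tr}P\le C(1+\operatorname{tr}P)+C|P\mathbf e_2B|\,|Y|-|\theta|\,|P\Sigma|^2 .$$

Write $B=\sigma_0D$. Then $P\mathbf e_2B=P(\mathbf e_1+\mathbf e_2)\sigma_0D-Y^\top B$, and $(\mathbf e_1+\mathbf e_2)\sigma_0$ is a block column of $\Sigma$. The middle term is therefore at most

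$$C|P\Sigma|\,|Y|+C|Y|^2\le|\theta|\,|P\Sigma|^2+C|Y|^2 .$$

By (12), $-\frac d{dt}\operatorname{tr}P\le C(1+\operatorname{tr}P)$. Since $P\ge0$, it cannot blow up. Propositions 1 and 2 give existence and uniqueness.

*Necessity.* We adapt the risk-neutral resonance examples of Carmona et al. (2013) and Lacker (2015). If condition 2 fails, there is a vector $\ell$ with $|B^\top\ell|=1$ and $\theta|\sigma_0^\top\ell|^2\ge0$. Take $A=F=Q=0$, $b=\eta=0$, $\hat Q=\ell\ell^\top$ and $H=2I$. With $\mathbf C=[\ell^\top,-h\ell^\top,0]$, system (11) becomes

$$h'=\frac{h(h-1)}N,\qquad N'=1-\theta|\sigma^\top\ell|^2-\theta|\sigma_0^\top\ell|^2(h-1)^2,\tag{13}$$

with $h(0)=2$ and $N(0)=1$.

Let $[0,s^*)$ be the maximal interval of existence with $N>0$. There $1-1/h=\frac12\exp\int_0^sN^{-1}$, so $\int_0^{s^*}N^{-1}\le\log2$. As $N\le1+Cs$, this forces $s^*<\infty$. If $h$ were bounded, $N$ would be Lipschitz. The integral bound would then keep $N$ away from zero, contradicting maximality. Thus $h\uparrow\infty$.

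Take $T=s^*$ and $x_0=\ell$. By Proposition 2, an equilibrium would satisfy

$$d\big(h(T-t)\,\ell^\top\bar x_t\big)=h(T-t)\,\ell^\top\sigma_0\,dw^0_t\tag{14}$$

for $t>0$. Hence $2\,\mathbb E\ell^\top\bar x_T=h(T-t)\,\mathbb E\ell^\top\bar x_t$. The right side tends to infinity as $t\downarrow0$, which is impossible. ∎

The sufficiency proof has a simple interpretation. A risk-seeking agent behaves as if the noise could be steered in its favor at a quadratic price. Under the range condition, the common noise can cancel whatever the population does. By (12), the price of doing so is only linear in the value function.

**Proposition 4.** *Let $\theta<0$ and $|\theta|\sigma_0\sigma_0^\top\ge\kappa I$ with $0<\kappa\le1$. Then $|\Pi|\le C$ and $|\Lambda|\le C/\kappa$ on $[0,T]$, with $C$ independent of $\kappa,\theta,\sigma,\sigma_0$.*

*Proof.* The bound on $\Pi$ above does not involve these parameters. As in (12), $|\Lambda|^2\le Cy$, where $y=1+\operatorname{tr}\Delta$. The second diagonal block of (2) gives

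$$-\dot y\le C(1+|\Lambda|)\,y-\kappa|\Lambda^\top+\Delta|^2\le Cy^{3/2}-c\kappa y^2 .$$

Hence $y\le C\kappa^{-2}$. ∎

## 4. Games without Equilibrium

### 4.1. Two Risk-Seeking Types

In the general model of Ren and Firoozi, each type $k$ has its own coefficients and mean field $\bar x^k$. All types share $\sigma_0$ and interact through $\sum_k\pi_k\bar x^k$, where $\pi_k$ is the proportion of type $k$. Definition 1 applies type by type.

**Proposition 5.** *There is a game with $n=2$, two risk-seeking types and $B_1=B_2=\sigma_0=I$ that has no equilibrium.*

*Proof.* Let $O=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Take $\pi_1=\pi_2=\frac12$, $R_1=R_2=I$, $x_0=0$, $T=3\pi/2$, and

$$A_2=-F_2=2O,\qquad\hat Q_1=\operatorname{diag}(2,0),\qquad H_1=I,\qquad\eta_1=(1,0)^\top .$$

The risk parameters are arbitrary negative numbers, and all other coefficients vanish.

Type 2 pays only for its control, so it plays zero. For an agent of type 1, put $z=x-\bar x^2$ and $\bar z=\bar x^1-\bar x^2$. Then $dz=(u+O\bar z)\,dt$, and the terminal cost is $(z_1-\frac12\bar z_1-1)^2$. An equilibrium thus induces one in this one-type game, from which the common noise has cancelled.

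For $s<3\pi/2$ define

$$p(s,\bar z)=\frac{(e^{Os}\bar z)_1-2}{1+\sin s},\qquad N=\tfrac12+s,\qquad\mathbf CX=z_1-\bar z_1+Np(s,\bar z).$$

We have $\partial_sp=\nabla p\cdot(O\bar z-(p,0)^\top)$. This identity gives (11), with mean control $-(p,0)^\top$, and the terminal condition holds at $s=0$. By Proposition 2 and the same identity, $p(T-t,\bar z_t)$ is constant on $(0,T]$. But it tends to $-\infty$ as $t\downarrow0$, because $\bar z_0=0$. ∎

### 4.2. Monotone Games with Risk-Averse Agents

By a *monotone terminal-cost game* we mean a one-type game with

$$A=F=Q=S=0,\quad b=\eta=0,\quad B=R=I,\quad\hat Q>0,$$

in which $-\hat QH$ is symmetric positive definite. For two distributions with means $m$ and $m'$, the Lasry–Lions pairing of the terminal cost equals $-(m-m')^\top\hat QH(m-m')\ge0$.

With $K=\theta\sigma_0\sigma_0^\top$ and $\mathbf C=[I,z^{-1}-I,0]$, system (11) becomes

$$N'=I-\theta\sigma\sigma^\top-z^{-1}Kz^{-\top},\qquad z'=(I-z)N^{-1}.\tag{15}$$

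The initial values are $N_0=\hat Q^{-1}$ and $z_0=(I-H)^{-1}$. We consider (15) on the set $\{N>0,\ \det z>0\}$.

**Proposition 6.** *Let $\theta>0$, $\theta(\sigma\sigma^\top+\sigma_0\sigma_0^\top)<I$, and let $x_0$ be bounded. If $\sigma_0=0$ or $n=1$, every monotone terminal-cost game has an equilibrium on every horizon.*

*Proof.* By Proposition 1, it suffices to solve (15) globally.

Let $\sigma_0=0$ and $k=I-z$. Then $N\ge N_0$ and $(kNk^\top)'=k(N'-2I)k^\top\le0$. Monotonicity makes $N_0^{-1/2}k_0N_0^{1/2}$ symmetric with spectrum in $(0,1)$. Therefore $kN_0k^\top\le k_0N_0k_0^\top<N_0$, and $z=I-k$ never becomes singular.

Let $n=1$. Then $1-z=(1-z_0)\exp(-\int_0^sN^{-1})$ with $0<z_0<1$, so $N'$ is bounded. If $N$ reached zero in finite time, the integral would diverge and $z$ would tend to $1$. Then $N'\to1-\theta(|\sigma|^2+|\sigma_0|^2)>0$, a contradiction. ∎

**Theorem 7.** *Let $n\ge2$, $\theta>0$ and $T_0>0$, and let $\sigma$ be arbitrary. Suppose that $\sigma_0\sigma_0^\top$ is not a multiple of the identity. Then there is a monotone terminal-cost game with no equilibrium for any horizon $T\ge T_0$ and any initial state satisfying Assumption 1.*

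*Proof. Step 1: a necessary condition.* Suppose that an equilibrium exists and that (15) is solvable up to time $s<T$. Proposition 2 and (4) give $\mathbb Ee^{\theta G_0}\ge e^{\theta\psi_{T-s}}$. Also

$$2\theta\psi_{T-s}=\int_0^s\operatorname{tr}\big(N^{-1}(I-N')\big)\ge\log\frac{\det N_0}{\det N(s)} .$$

It therefore suffices to find a game in which $\det N$ comes arbitrarily close to zero before time $T_0$.

*Step 2: the data.* Since $K\ge0$ is not scalar, there is a vector $f$ with $f$ and $Kf$ linearly independent and $f^\top Kf=1$. By this independence, there is a symmetric $M>0$ with $f^\top MKf<0$.

Let $E$ be the orthogonal projection onto $(Kf)^\perp$. Put $\omega=ff^\top+\delta_0E$, where $\delta_0>0$ and $\delta_0\operatorname{tr}(KE)<1$. Then $\omega>0$ and $\omega Kf=f$. The eigenvalues of $K\omega$ are nonnegative with sum less than $2$, and $Kf$ is an eigenvector with eigenvalue $1$. So $1$ is the largest eigenvalue, and it is simple.

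Define

$$N_0=M^{-1}\omega M^{-1},\qquad Z_0=(N_0M)^{-1},\qquad\Theta(Z)=Z^{-1}KZ^{-\top}.$$

The matrix $N_*=N_0-\Theta(Z_0)=M^{-1}(\omega-\omega K\omega)M^{-1}$ is positive semidefinite. Its kernel is spanned by $\nu=MKf/|MKf|$. Moreover,

$$\nu^\top\Theta(Z_0)\nu=\nu^\top N_0\nu>0,\qquad\alpha:=\nu^\top Z_0^{-1}\nu=\frac{f^\top MKf}{|MKf|^2}<0 .$$

Take $\hat Q=N_0^{-1}$ and $H=I-LN_0M$. Then $-\hat QH=LM-N_0^{-1}$, so the game is monotone for large $L$. Put $Z=Lz$ and use the time variable $r=L^2s$. System (15) becomes

$$\frac{dN}{dr}=\frac{I-\theta\sigma\sigma^\top}{L^2}-\Theta(Z),\qquad\frac{dZ}{dr}=\frac1L\Big(I-\frac ZL\Big)N^{-1},\qquad Z(0)=Z_0.\tag{16}$$

*Step 3: a segment of matrices.* Let $y_1=2/|\alpha|$. For $y\in[0,y_1]$, the rank-one update formulas give

$$\det(Z_0+y\nu\nu^\top)=(1+\alpha y)\det Z_0,\qquad\nu^\top\operatorname{adj}(Z_0+y\nu\nu^\top)=\nu^\top\operatorname{adj}Z_0 .$$

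Here $\det Z_0>0$. So there is $\delta>0$ such that $\det Z<0$ within distance $\delta$ of the endpoint $Z_0+y_1\nu\nu^\top$. After decreasing $\delta$, we also have $\nu^\top\Theta(Z)\nu\ge c(\det Z)^{-2}$ for all invertible $Z$ within $\delta$ of the segment. For these $Z$,

$$1+|\Theta(Z)|+(\det Z)^{-2}\le C\,\nu^\top\Theta(Z)\nu.\tag{17}$$

*Step 4: breakdown.* Fix a small $\epsilon>0$. Constants below are independent of $\epsilon$ and $L$. When $1/L=0$, system (16) has the solution $N=(1-r)N_0+rN_*$, $Z=Z_0$ on $[0,1)$. By continuous dependence, for all sufficiently large $L\ge1/\epsilon$ the solution reaches $r=1-\epsilon$, with $|N-N_*|+|Z-Z_0|\le C\epsilon$ there.

Put $y(r)=L^{-1}\int_{1-\epsilon}^r\operatorname{tr}N^{-1}$. Let $[1-\epsilon,r_1)$, with $r_1\le2$, be the largest interval on which the solution exists, $y<y_1$ and $|Z-Z_0-y\nu\nu^\top|<\delta$.

On this interval $\nu^\top N\nu$ starts below $C\epsilon$ and stays positive. So (16) and (17) give

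$$\int_{1-\epsilon}^{r_1}\big(1+|\Theta(Z)|+(\det Z)^{-2}\big)\,dr\le C\epsilon.\tag{18}$$

Hence $|N-N_*|\le C\epsilon$ throughout the interval. Since $\operatorname{adj}N_*$ is a positive multiple of $\nu\nu^\top$,

$$\frac{N^{-1}}{\operatorname{tr}N^{-1}}=\frac{\operatorname{adj}N}{\operatorname{tr}\operatorname{adj}N}=\nu\nu^\top+O(\epsilon).$$

Thus $dZ/dy=\nu\nu^\top+O(\epsilon)$, and $|Z-Z_0-y\nu\nu^\top|\le C\epsilon<\delta/2$ for small $\epsilon$. By (18), $r_1<2$. Also $y$ cannot tend to $y_1$, because $\det Z>0$. The only remaining possibility is that the solution ceases to exist at $r_1$.

Suppose that $\det N$ were bounded away from zero on the interval. Then $N^{-1}$ would be bounded and $Z$ Lipschitz. By (18), $\det Z$ would also be bounded away from zero, and the solution would continue. So $\inf\det N=0$. Taking $L^2\ge2/T_0$ completes the proof. ∎

For example, if $K=\operatorname{diag}(1,0)$, then for large $L$ one may take

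$$\hat Q^{-1}=\begin{bmatrix}53&23\\23&10\end{bmatrix},\qquad H=I-L\begin{bmatrix}7&9\\3&4\end{bmatrix}.$$

In general the cost matrices depend on $K$, $\theta\sigma\sigma^\top$ and $T_0$. Since $\Pi=N^{-1}$ is unbounded, equation (2) itself has no solution on $[0,T]$ in these games.

The failure does not come from all costs being infinite. Suppose that $x_0$ is bounded and $p\theta(\sigma\sigma^\top+\sigma_0\sigma_0^\top)\le I$ for some $p>1$. Apply (15) and Proposition 1 with $H=0$, $\hat Q=\lambda I$ and risk parameter $p\theta$. This gives a control with

$$\mathbb E\exp\Big(\tfrac{p\theta}2\Big(\int_0^T|u|^2dt+\lambda|x_T|^2\Big)\Big)<\infty .$$

If $\lambda$ is large and every agent uses this control, the inequalities of Hölder and Jensen show that each has finite cost in the game of Theorem 7.

## 5. Application: An Interbank Market Model

Following Carmona et al. (2015) and Ren and Firoozi (2024), let $x_t\in\mathbb R$ be a bank's log-reserve and $\bar x_t$ the market state. Systemic risk is the probability that $\bar x$ reaches a threshold $D<0$ by time $T$. We consider a variant in which each bank targets twice the market state:

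$$dx_t=u_t\,dt+\sigma_0\,dw^0_t,\qquad G_0=\tfrac12\int_0^Tu_t^2\,dt+\tfrac12(x_T-2\bar x_T)^2.\tag{19}$$

If $x_0=0$ and $\sigma_0=0$, then $u=\bar x=0$ is an equilibrium with zero cost and no default. A small common noise has a large effect.

**Theorem 8.** *In the game (19), fix $T>1$, and let $\theta<0$ and $\sigma_0>0$. Put $\kappa=|\theta|\sigma_0^2$ and $\lambda_\kappa=\kappa^{-1}\log\kappa^{-1}$. At the unique equilibrium $\bar x_T$ is Gaussian, and as $\kappa\to0$,*

$$\mathbb E\bar x_T=\big(\tfrac12+o(1)\big)\lambda_\kappa\,\mathbb Ex_0,\qquad\operatorname{Var}\bar x_T=\Big(\frac{T-1}4+o(1)\Big)\sigma_0^2\lambda_\kappa^2 .$$

*For small $\kappa$ we have $\max_t|\Lambda_t|\ge1/(2e\kappa)$, so the order in Proposition 4 is sharp. If $x_0=0$ and $\theta$ is fixed, then for every $D<0$,*

$$\liminf_{\sigma_0\downarrow0}\ \mathbb P\Big(\min_{0\le t\le T}\bar x_t\le D\Big)\ge\frac12 .$$

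*Proof.* Existence and uniqueness follow from Theorem 3. Here (13) reads $h'=h(h-1)/N$ and $N'=1+\kappa(h-1)^2$. Dividing the equations and integrating gives

$$N=\frac{2(h-1)}h\Big(\frac2h\Big)^\kappa e^{\kappa(h-2)},\qquad s=\phi_\kappa(h):=\int_2^h\frac2{y^2}\Big(\frac2y\Big)^\kappa e^{\kappa(y-2)}dy .$$

For $0<j<1$, split the integral at $1/\kappa$. By dominated convergence,

$$\phi_\kappa(j\lambda_\kappa)\le\int_2^{1/\kappa}2y^{-2}e^{\kappa y}dy+2\kappa^{1-j}\longrightarrow1 .$$

For $j>1$, keep only the last interval of length $1/\kappa$. This gives

$$\phi_\kappa(j\lambda_\kappa)\ge c\,\kappa^{1-j}/\log^2\kappa^{-1}\longrightarrow\infty .$$

Hence $h(s)/\lambda_\kappa\to1$ for each $s>1$. For $s<1$ we have $h(s)\to2/(1-s)$. Since $h$ is increasing, dominated convergence yields $\lambda_\kappa^{-2}\int_0^Th^2ds\to T-1$.

By (14),

$$2\bar x_T=h(T)\,\mathbb Ex_0+\sigma_0\int_0^Th(T-t)\,dw^0_t,$$

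which gives the mean and variance. For small $\kappa$, $h$ reaches $1/\kappa$ before time $T$. At that point $N\le2e$, so $|\Lambda|=h/N\ge1/(2e\kappa)$.

Finally, let $x_0=0$ and fix $\theta$. Then $\sigma_0\lambda_\kappa\to\infty$ as $\sigma_0\downarrow0$. So $\bar x_T$ is a centered Gaussian with diverging variance, and $\mathbb P(\bar x_T\le D)\to\frac12$. ∎

## 6. Conclusion

For one type of agent and a nonzero control matrix, the equilibrium of Ren and Firoozi exists unconditionally exactly when the agents are risk-seeking and the common noise covers the controlled directions. The guarantee is lost with two types, and the equilibria it provides can diverge as the noise vanishes. For risk-averse agents in dimension at least two, a solvability hypothesis is needed even under monotonicity.

Each of our risk-seeking counterexamples uses one particular horizon, whereas Theorem 7 covers a half-line of horizons. We do not know whether a degenerate but nonzero common noise gives risk-seeking agents an equilibrium for generic data. We have not treated finite populations.
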